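# Finite-dimensional reduction in the optimal control of stochastic delayed systems with jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon control problems for jump diffusions with Lipschitz data, whose coefficients depend on discrete delays and exponential-polynomial moving averages of the state and the control. We show that the value function depends on the past only through these averages if and only if the undelayed problems obtained by freezing the delayed values all have the same value. When this criterion fails, no finite family of linear functionals of the past, chosen independently of the present time and state, determines the value function. The same is true of continuous nonlinear functionals if there is no moving average, or under a rank condition and a growth condition. For delays entering linearly in the drift only, and a $C^1$ terminal reward violating the usual compatibility condition, the best approximation by $N$ continuous functionals has an error of exact order $1/N$ on large bounded sets. As an application, the customary parameter restrictions in a portfolio problem with memory are shown to be necessary, for bounded controls and any nonconstant Lipschitz utility.

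**Key-words:** Stochastic delayed systems with jumps, finite-dimensional reduction, Hamilton-Jacobi-Bellman equation, sufficient statistic, Borsuk-Ulam theorem.

*Mathematics Subject Classification (2020):* 93E20, 49L20, 49L25, 34K50, 91G10.

## 1 Introduction

The state of a delayed system contains a piece of trajectory, so its Hamilton-Jacobi-Bellman (HJB) equation is posed on a function space [3, 10]. Since Kolmanovskii and Maizenberg [11], explicit solutions have mostly been found in cases where one moving average summarizes the past. See Elsanousi, Øksendal and Sulem [7], Øksendal and Sulem [15], and Bauer and Rieder [1].

Larssen and Risebro [13] asked when this happens. For a class of scalar Brownian models with undelayed control, they characterized the solvability of the reduced HJB equation by first-order equations on the coefficients, and they also treated viscosity solutions. David [4] added jumps and a delayed control. She derived the HJB equation under the hypothesis that the value function is reduced and smooth, proved a verification theorem, and gave necessary conditions for the reduction when the discrete delay enters the drift only [4, Theorems 3.1–3.3]. For distributed delays, Federico and Tankov [8] gave sufficient conditions for a linear Markovian representation, and approximations when these fail. Related deterministic questions are studied in [6].

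These control results leave open the possibility that other functionals of the past succeed where the moving average fails. Our aim is to decide exactly when the hypothesis of [4] holds, with delays in every coefficient and no smoothness, and then to rule out this possibility.

Let $B$ be a Brownian motion and $\tilde N$ an independent compensated Poisson random measure with $\sigma$-finite intensity $\lambda(dk)dt$. Fix delays $0<\delta_1<\dots<\delta_d=\delta$ and put $H=L^2(-\delta,0;\mathbb R^m)$. The state $X(t)\in\mathbb R^n$ and the remembered signal $W(t)\in\mathbb R^m$ are governed, for $s<t\le T$, by

$$
\begin{cases}
dX(t)=b(t,P(t),Z(t),u(t))dt+\sigma(t,P(t),Z(t),u(t))dB(t)+\displaystyle\int\eta(t,P(t^-),Z(t),u(t),k)\tilde N(dt,dk),\\
W(t)=\varphi(t,P(t^-),u(t)),\qquad X(s)=x,\quad W_s=w\in H.
\end{cases}\tag{1.1}
$$

Here $W_t=W(t+\cdot)$, $P=(X,Y)$, $Z(t)=(W(t-\delta_1),\dots,W(t-\delta_d))$ and

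$$
Y(t)=\mathsf y(W_t)\in\mathbb R^l,\qquad \mathsf y(w)=\sum_{i=1}^d\int_{-\delta_i}^0e^{\rho r}A_iw(r)dr,\tag{1.2}
$$

where $\rho$ and the $A_i$ are matrices. The case $l=0$ means that there is no moving average. The performance and value functions are

$$
J(s,x,w;u)=\mathbb E\Big[\int_s^Tf(t,P(t),Z(t),u(t))dt+g(P(T))\Big],\tag{1.3}
$$

$$
\tilde V(s,x,w)=\sup_uJ(s,x,w;u).\tag{1.4}
$$

The model of [4] has $n=m=l=d=1$, $A_1=1$ and $\varphi=vx$, where $v$ is one component of the control. The hypothesis made there is that, for some function $V$,

$$
\tilde V(s,x,w)=V(s,x,\mathsf y(w))\quad\text{for all }(s,x,w).\tag{1.5}
$$

A *statistic* is a map $\Sigma:H_0\to\mathbb R^N$, where $H_0$ is a dense linear subspace of $H$. We call it *continuous* if its restriction to each finite-dimensional subspace is continuous. Point evaluations of continuous paths and iterated integrals are thus allowed. It is *sufficient* if $\tilde V(s,x,w)=V(s,x,\Sigma(w))$ on $[0,T]\times\mathbb R^n\times H_0$ for some function $V$. No regularity of $V$ and no closed dynamics for $\Sigma(W_t)$ are required.

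**Problem 1.1** *Determine when (1.5) holds and, if it does not, whether another sufficient statistic exists.*

Let $V^z$ be the value function of the undelayed problem in which $Z$ is replaced by the constant $z$, in the equation of $Y$ as well as in that of $X$. We work under the Lipschitz assumptions (A.1)–(A.2) below. In Theorem 3.1 we prove that

$$
(1.5)\iff V^z\text{ does not depend on }z\iff\text{some linear statistic is sufficient}.
$$

For a compact control set, continuous coefficients and a standard bound on the jumps, we deduce a version of the HJB and verification theorems of [4] without smoothness (Theorem 3.2). Under a further rank condition, we give a necessary and sufficient condition on the coefficients for (1.5) to hold for all horizons and all Lipschitz rewards $G(x+\Lambda y)$ (Theorem 3.3).

Our main result is Theorem 4.1: *if (1.5) fails, then no continuous statistic of any dimension is sufficient.* It requires either $l=0$ or the rank and growth condition (A.4), which is automatic in the class of [4, Theorem 3.3]. Theorem 4.5 gives the exact order $1/N$ of the resulting error when $Z$ enters linearly in the drift only and $g\in C^1$ violates condition (3.9) of [4]. Upper bounds for particular approximation schemes, in other settings, are found in [8, 9].

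The paper is organized in four further sections. Section 2 contains the assumptions and the dynamic programming principle. Section 3 is devoted to (1.5) and the HJB equation, and Section 4 to nonlinear statistics. In Section 5 we treat a portfolio problem and show why a statistic must not depend on $s$ or $x$.

## 2 Notation and preliminary results

Let $\mathcal F_{s,t}$ be the completed $\sigma$-field generated by the increments of $B$ and $\tilde N$ on $(s,t]$. The set $\mathcal A_s$ of admissible controls consists of the $(\mathcal F_{s,t})_{t\ge s}$-predictable processes with values in a separable metric space $U$. We write $p=(x,y)$ and regard $\eta$ as a map with values in $L^2(\lambda;\mathbb R^n)$, with norm $\|\cdot\|_\lambda$. The following assumptions are always in force.

**(A.1)** The maps $b,\sigma,\eta,\varphi,f$ are Borel, continuous in $u$, and Lipschitz in $(p,z)$ uniformly in $(t,u)$. The function $g$ is Lipschitz.

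**(A.2)** These maps are bounded on $\{p=0,z=0\}$, and $\mathsf y:H\to\mathbb R^l$ is onto.

Surjectivity only removes redundant components of $Y$. The signal $\varphi=vx$ is covered when $v$ is bounded. Quadratic and power terminal rewards are not covered.

Put $A=\sum_iA_i$ and $Dz=-\sum_ie^{-\rho\delta_i}A_iz_i$. Differentiation of (1.2) gives $dY=(AW-\rho Y+DZ)dt$. Hence

$$
dP=\bar b(t,P,Z,u)dt+\bar\sigma(t,P,Z,u)dB+\int\bar\eta(t,P(t^-),Z,u,k)\tilde N(dt,dk),\tag{2.1}
$$

with $\bar b=(b,A\varphi-\rho y+Dz)$, $\bar\sigma=(\sigma,0)$ and $\bar\eta=(\eta,0)$.

An *input* is a deterministic, locally square-integrable function $\zeta:(0,\infty)\to\mathbb R^{md}$. Solving (2.1) with $P(s)=p$ and $Z(r)=\zeta(r-s)$, we set, for Lipschitz $\psi$,

$$
S^\zeta_{s,t}\psi(p)=\sup_{u\in\mathcal A_s}\mathbb E\Big[\int_s^tf(r,P(r),\zeta(r-s),u(r))dr+\psi(P(t))\Big].
$$

These are Nisio's operators [14]. They depend on $\zeta$ only through its restriction to $(0,t-s)$. The *frozen value functions* are $V^z(s,\cdot)=S^z_{s,T}g$, for constant $z\in\mathbb R^{md}$.

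**Proposition 2.1 Estimates.** *Both systems have unique solutions, with $\mathbb E\sup|P|^2<\infty$. The functions $J$ and $\tilde V$ are Lipschitz in $(x,w)$, uniformly in the other variables, and*

$$
|S^\zeta_{s,t}\psi(p)-S^{\zeta'}_{s,t}\psi(p')|\le C(1+\operatorname{Lip}\psi)\big(|p-p'|+\|\zeta-\zeta'\|_{L^2(0,t-s)}\big).\tag{2.2}
$$

*For a constant input $z$ and any control,*

$$
\mathbb E\sup_{s\le r\le t}|P(r)-p|^2\le C_z(1+|p|^2)(t-s),\qquad \mathbb E[1+|P(t)|^2]\le e^{C_z(t-s)}(1+|p|^2).\tag{2.3}
$$

*Proof.* On successive intervals of length $\delta_1$ the process $Z$ is already known, so (2.1) is an ordinary Lipschitz equation with jumps. If $Y(s)=\mathsf y(w)$, then $Y(t)-\mathsf y(W_t)$ solves a homogeneous linear equation with zero initial value, so (1.2) holds. For two solutions of (1.1) with the same control,
$$\int_s^t|Z-Z'|^2dr\le C\|w-w'\|^2+C\int_s^t|P-P'|^2dr.$$
The estimates follow from the inequalities of Doob and Gronwall, and from Itô's formula for the last one. $\square$

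The next result is classical in substance; see Larssen [12] for Brownian delay equations.

**Proposition 2.2 Dynamic programming principle.** *For $s\le t\le t'\le T$,*

$$
\tilde V(s,x,w)=\sup_{u\in\mathcal A_s}\mathbb E\Big[\int_s^tf\,dr+\tilde V(t,X(t),W_t)\Big],\qquad S^\zeta_{s,t'}=S^\zeta_{s,t}\,S^{\zeta(t-s+\cdot)}_{t,t'}.\tag{2.4}
$$

*Proof.* For $\xi\in L^2(\mathcal F_{s,t};\mathbb R^n\times H)$ and $u\in\mathcal A_s$, let $J_t(\xi;u)$ be the expected reward of (1.1) started from $\xi$ at time $t$. By uniqueness,
$$J(s,x,w;u)=\mathbb E\int_s^tf\,dr+J_t((X(t),W_t);u).$$
The control can be chosen separately on $(s,t]$ and on $(t,T]$. It therefore suffices to prove that $\sup_uJ_t(\xi;u)=\mathbb E\tilde V(t,\xi)$.

By the estimates above, both sides are Lipschitz in $\xi\in L^2$, so we may suppose that $\xi$ takes finitely many values. The same estimates and dominated convergence show that $J_t(\xi;u)$ is continuous for convergence of $u$ in $dr\otimes\mathbb P$-measure.

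Up to null sets, the predictable $\sigma$-field on $(t,T]$ is generated by $\mathcal F_{s,t}$ and the predictable $\sigma$-field of $(\mathcal F_{t,r})_{r\ge t}$. As $U$ is separable, the controls equal to $u_j\in\mathcal A_t$ on the cells $O_j$ of a finite $\mathcal F_{s,t}$-partition are dense. Refine the partition so that $\xi=\xi_j$ on $O_j$. Independence gives $J_t(\xi;u)=\sum_j\mathbb P(O_j)J(t,\xi_j;u_j)$, whose supremum is $\mathbb E\tilde V(t,\xi)$.

The second identity is proved in the same way, with $P(t)$ in place of $(X(t),W_t)$. $\square$

By (2.2)–(2.4), each $V^z$ is Lipschitz in $p$ and locally $\frac12$-Hölder in $s$. Define the window operator
$$\Gamma w(r)=(w(r-\delta_1),\dots,w(r-\delta_d)),\qquad 0<r<\delta_1.$$
In (1.1) we have $Z(s+r)=\Gamma w(r)$ for $r<\delta_1$. Hence, if $\tilde V(t,x,w)=\psi(x,\mathsf y(w))$ for all $(x,w)$, with $\psi$ Lipschitz, then

$$
\tilde V(s,x,w)=S^{\Gamma w}_{s,t}\psi(x,\mathsf y(w))\qquad\text{for }0\le t-s\le\delta_1.\tag{2.5}
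$$

Finitely many linear constraints on $w$ leave a short window completely free.

**Lemma 2.3** *Let $\mathcal N\subset H$ be a finite-dimensional subspace. There exist $h_{\mathcal N}\in(0,\delta_1]$ and a bounded linear map $\mathcal E:L^2(0,h_{\mathcal N};\mathbb R^{md})\to\mathcal N^\perp$ with $\Gamma\mathcal E\zeta=\zeta$ on $(0,h_{\mathcal N})$. If $\mathcal N\subset L^\infty$, then $\mathcal E$ is also bounded for the supremum norms.*

*Proof.* For small $h$, the intervals $(-\delta_i,-\delta_i+h)$ are disjoint and contained in $(-\delta,0)$. Let $I_h$ be their union. The subspaces $\{\nu\in\mathcal N:\nu=0\text{ outside }I_h\}$ decrease to $\{0\}$ as $h\downarrow0$. Being finite-dimensional, they equal $\{0\}$ for some $h=h_{\mathcal N}$.

Let $\Pi$ be the orthogonal projection on $\mathcal N$. The map $\nu\mapsto\Pi(\nu1_{I_h^c})$ is injective on $\mathcal N$, since $\langle\Pi(\nu1_{I_h^c}),\nu\rangle=\|\nu1_{I_h^c}\|^2$. It is therefore bijective. Let $w_\zeta$ vanish outside $I_h$ and satisfy $\Gamma w_\zeta=\zeta$ on $(0,h)$. We set $\mathcal E\zeta=w_\zeta+\nu1_{I_h^c}$, where $\nu\in\mathcal N$ is determined by $\Pi\mathcal E\zeta=0$. $\square$

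## 3 Reduction criterion and Hamilton-Jacobi-Bellman equation

The idea that the reduced equation must hold for every value of $z$ comes from [13] and is also used in [4]. We apply it to the operators $S^z$, so that no derivative is needed.

**Theorem 3.1 Reduction criterion.** *Under (A.1)–(A.2), the following are equivalent.*

*(a) Condition (1.5) holds.*

*(b) $V^z=V^0$ for every $z\in\mathbb R^{md}$.*

*(c) Some linear statistic is sufficient.*

*In this case the function $V$ of (1.5) is $V^0$.*

*Proof.* Clearly (a) implies (c).

*(c) implies (b).* Let $\Sigma:H_0\to\mathbb R^N$ be linear and sufficient, and put $\mathcal K=\ker\Sigma\cap\ker\mathsf y$. This subspace has finite codimension in the dense subspace $H_0$, so $\mathcal N=\mathcal K^\perp$ is finite-dimensional. Adding an element of $\mathcal K$ to $w\in H_0$ changes neither $\tilde V(s,x,w)$ nor $\mathsf y(w)$. By continuity, the same is true when an element of $\overline{\mathcal K}=\mathcal N^\perp$ is added to $w\in H$.

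Fix $z$ and suppose that $\tilde V(t,x,w)=V^z(t,x,\mathsf y(w))$ for all $(x,w)$, as is the case for $t=T$. Let $0\le t-s\le h_{\mathcal N}$ and $w'=w+\mathcal E(z-\Gamma w)$. Then $\Gamma w'=z$ on $(0,h_{\mathcal N})$, so (2.5) and (2.4) give
$$
\tilde V(s,x,w)=\tilde V(s,x,w')=S^z_{s,t}[V^z(t,\cdot)](x,\mathsf y(w))=V^z(s,x,\mathsf y(w)).
$$
After finitely many steps this identity holds on $[0,T]$. Its left side does not involve $z$, and $\mathsf y$ is onto. This proves (b).

*(b) implies (a).* We prove a local form, needed in Section 4:

$$
V^z=V^0\text{ on }[t_0,T]\text{ for all }z\quad\Longrightarrow\quad\tilde V(s,x,w)=V^0(s,x,\mathsf y(w))\text{ for }s\ge t_0.\tag{3.1}
$$

For $t_0\le s\le t$, the equality $S^\zeta_{s,t}V^0(t,\cdot)=V^0(s,\cdot)$ holds for constant $\zeta$ by hypothesis. It extends to step functions by (2.4), and to all inputs by (2.2). Now (3.1) follows from (2.5) by backward induction with step $\delta_1$. $\square$

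In [4] the initial data are continuous paths $\xi,\nu$, with $x=\xi(0)$ and $w=\nu\xi$. Every continuous $w$ vanishing near $0$ arises in this way, for every $x$. By (c), the hypothesis in that form is equivalent to (1.5).

For the rest of this section only, we add the following assumption.

**(A.3)** The set $U$ is compact, the coefficients are continuous in $(t,u)$, $\lambda$ is a Lévy measure on a Euclidean space, and
$$|\eta(t,0,0,u,k)|\le L(1\wedge|k|),\qquad|\eta(t,p,z,u,k)-\eta(t,p',z',u,k)|\le L(1\wedge|k|)(|p-p'|+|z-z'|).$$

A *test function* is a $C^3$ function whose derivatives of orders $1$ to $3$ are bounded. With the coefficients evaluated at $(t,p,z,u)$, set
$$
\mathcal L^{z,u}\chi=\bar b\cdot\nabla\chi+\tfrac12\operatorname{tr}(\bar\sigma\bar\sigma^\top\nabla^2\chi)+\int\big(\chi(t,p+\bar\eta)-\chi(t,p)-\bar\eta\cdot\nabla\chi\big)\lambda(dk)
$$
and $\mathcal H^z\chi=\sup_{u\in U}(\mathcal L^{z,u}\chi+f)$. The HJB equation of [4] is

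$$
\partial_tV+\mathcal H^zV=0,\qquad V(T,\cdot)=g.\tag{3.2}
$$

A *viscosity solution* is a continuous function $V$ of linear growth, equal to $g$ at time $T$, with the following property. If $\chi$ is a test function and $V-\chi$ has a global maximum (respectively minimum) at $(t,p)$ with $t<T$, then $\partial_t\chi+\mathcal H^z\chi\ge0$ (respectively $\le0$) at this point. We use the uniqueness theorem of Buckdahn, Hu and Li [2, Sections 4–5] in its one-player case: *under (A.1)–(A.3), for each fixed $z$, equation (3.2) has at most one viscosity solution.*

**Theorem 3.2 HJB equation and verification.** *Under (A.1)–(A.3), condition (1.5) holds if and only if one function $V(t,x,y)$ is a viscosity solution of (3.2) for every $z$. This function is then the one in (1.5).*

*Proof.* Let $\chi$ be a test function and $\Xi(r,p',u)=\partial_t\chi+\mathcal L^{z,u}\chi+f$. Itô's formula gives
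$$S^z_{s,s'}[\chi(s',\cdot)](p)-\chi(s,p)=\sup_u\mathbb E\int_s^{s'}\Xi(r,P(r),u(r))dr.$$
The function $\Xi$ is continuous with at most quadratic growth, and $U$ is compact. So, for fixed $(t,p)$ and each $\varepsilon>0$,
$$|\Xi(r,p',u)-\Xi(t,p,u)|\le\varepsilon+C_\varepsilon(|r-t|+|p'-p|^2).$$
By (2.3), as $s<s'$ tend to $t$,

$$
S^z_{s,s'}[\chi(s',\cdot)](p)-\chi(s,p)=(s'-s)\big((\partial_t\chi+\mathcal H^z\chi)(t,p)+o(1)\big).\tag{3.3}
$$

If $V^z\le\chi$ with equality at $(t,p)$, then (2.4) gives $\chi(t,p)\le S^z_{t,s'}[\chi(s',\cdot)](p)$, and (3.3) gives the required inequality. Minima are treated in the same way. Thus $V^z$ is the unique viscosity solution of (3.2), and Theorem 3.1 applies. $\square$

The criterion depends on the reward as well as on the dynamics (see Example 2). For a whole family of rewards it becomes a pointwise condition on the coefficients.

**Theorem 3.3 Condition on the coefficients.** *Assume (A.1)–(A.3) and that $D$ is onto. Let $\Lambda$ be an $n\times l$ matrix and $Qp=x+\Lambda y$. The following are equivalent.*

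*(i) Condition (1.5) holds for every horizon $T'\in(0,T]$ and every terminal reward $G\circ Q$ with $G$ Lipschitz.*

*(ii) For every test function $\psi$ on $\mathbb R^n$, the quantity $\mathcal H^z(\psi\circ Q)(t,p)$ depends on $(p,z)$ only through $Qp$.*

*In this case $V(t,p)$ is a function of $(t,Qp)$.*

*Proof.* We use the coordinates $(q,y)=(Qp,y)$ and write $\hat\chi(t,q,y)=\chi(t,q-\Lambda y,y)$. At a given point $(t,p)$, with $\psi=\hat\chi(t,\cdot,y)$, we have

$$
\mathcal L^{z,u}\chi=\mathcal L^{z,u}(\psi\circ Q)+(A\varphi-\rho y+Dz)\cdot\nabla_y\hat\chi,\tag{3.4}
$$

because $Y$ has no martingale part.

Assume (ii). Let $v$ be the value function of the undelayed problem in $\mathbb R^n$ with terminal reward $G$ and coefficients $Q\bar b,\sigma,\eta,f$ evaluated at $p=(q,0)$, $z=0$. It is a viscosity solution of its own HJB equation, by the proof of Theorem 3.2. If $v\circ Q-\chi$ has a global extremum at $(t,p)$, then $\nabla_y\hat\chi=0$ there, and $v-\hat\chi(\cdot,\cdot,y)$ has an extremum of the same kind at $(t,q)$. By (3.4) and (ii), $v\circ Q$ solves (3.2) for every $z$. Theorem 3.2 gives (i) and the last assertion.

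Assume (i). By Theorem 3.1, $S^z_{s,T'}(\psi\circ Q)$ does not depend on $z$. By (3.3), neither does $\mathcal H^z(\psi\circ Q)$.

Let $V$ be the reduced value function for some $T'$ and $G$, and let $V-\chi$ have a global maximum at a time $t<T'$. At this point $\mathcal H^z\chi\ge-\partial_t\chi$ for all $z$. By (3.4), $Dz\cdot\nabla_y\hat\chi$ is then bounded below in $z$. As $D$ is onto, $\nabla_y\hat\chi=0$.

We deduce that $\hat V$ does not depend on $y$. Write $\pi=(q,y)$, let $K>0$ be a Lipschitz constant of $\hat V$ in $\pi$, fix $t_0<T'$, and put
$$
V_\varepsilon(\pi_0)=\max_{t,\pi}\Big\{\hat V(t,\pi)-2K\sqrt{\varepsilon^2+|\pi-\pi_0|^2}-(t-t_0)^2/\varepsilon\Big\}.
$$
For $\pi_0$ in a fixed ball, the maximizers satisfy $|t-t_0|\le C\sqrt\varepsilon$. Hence $t<T'$ for small $\varepsilon$, and $V_\varepsilon\to\hat V(t_0,\cdot)$. By the preceding paragraph, the $y$-component of $\pi-\pi_0$ vanishes at a maximizer. Therefore
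$$V_\varepsilon(\pi_0+(0,e))\ge V_\varepsilon(\pi_0)-K|e|^2/\varepsilon\qquad(e\in\mathbb R^l).$$
Summing along finer and finer subdivisions of a segment, in both directions, shows that $V_\varepsilon$ is independent of $y$ on the ball. The same is then true of $\hat V$.

Thus $S^z_{s,T'}(\psi\circ Q)(p)$ depends on $(p,z)$ only through $Qp$. Formula (3.3) gives (ii) for $t>0$, and continuity gives it for $t=0$. $\square$

## 4 Nonlinear statistics

Fix $u_0\in U$ and set
$$
\omega(z)=\sup_{t,u}\Big\{|b(t,0,z,u)-b(t,0,z,u_0)|+|f(t,0,z,u)-f(t,0,z,u_0)|+|\sigma(t,0,z,u)|^2+\|\eta(t,0,z,u)\|_\lambda^2\Big\}.
$$
We always have $\omega(z)\le C(1+|z|^2)$. Consider the condition

**(A.4)** The matrix $D$ is onto, and $\omega(z)/|z|\to0$ as $|z|\to\infty$.

In [4, Theorem 3.3], the drift is the sum of a term without control and a term without $z$, and $\sigma,\eta,f$ do not contain $z$. Then $\omega$ is bounded and $D=-e^{-\rho\delta}$, so (A.4) holds.

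**Theorem 4.1 Dichotomy.** *Assume (A.1)–(A.2), and either $l=0$ or (A.4). If (1.5) fails, then no continuous statistic is sufficient.*

*More precisely, for each $H_0$ and $N$ there are $\gamma>0$, finitely many points $(s_i,x_i)$ and a compact set $\mathcal C\subset H_0$ such that every continuous statistic $\Sigma:H_0\to\mathbb R^N$ and every function $V$ satisfy*
$$\max_i\sup_{w\in\mathcal C}|\tilde V(s_i,x_i,w)-V(s_i,x_i,\Sigma(w))|\ge\gamma.$$

We shall build spheres of histories, of any dimension, on which $\tilde V$ separates antipodal points. Each new dimension comes from an input much shorter than the previous ones. The difficulty is that the failure of (1.5) might be visible, at shorter and shorter time scales, only at different values of $y$. Lemma 4.3 brings all these scales back to $y=0$. The concluding use of the Borsuk-Ulam theorem follows DeVore, Howard and Micchelli [5].

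Let $\mathcal Z(M,\kappa)$ be the set of inputs that vanish outside $(0,\kappa)$ and satisfy $\|\zeta\|_{L^1}\le M$. If $l=0$, we replace this bound by $\|\zeta\|_\infty\le M$. We write $\bar\zeta=D\int\zeta(r)dr$, and $D^+$ for a right inverse of $D$ (the zero map if $l=0$). The hypotheses of Theorem 4.1 are in force in the next three lemmas.

**Lemma 4.2 Short inputs act as translations.** *For $\zeta\in\mathcal Z(M,\kappa)$ and $s+\kappa\le T$, put*
$$a=\int_0^\kappa b(s+r,0,\zeta(r),u_0)dr,\qquad c=\int_0^\kappa f(s+r,0,\zeta(r),u_0)dr.$$
*For fixed $M$ and $K$, as $\kappa\to0$,*
$$
S^\zeta_{s,s+\kappa}\psi(x-a,y)=\psi(x,y+\bar\zeta)+c+o(1),
$$
*uniformly in $s$, in $\zeta$, in $|(x,y)|\le M$ and in $K$-Lipschitz $\psi$.*

*Proof.* The quantity $\Omega=\int_0^\kappa\omega(\zeta(r))dr$ tends to $0$ uniformly in $\zeta$. If $l=0$, this is because $\zeta$ is bounded. Under (A.4), it is because $\Omega\le C_\varepsilon\kappa+\varepsilon M$ for each $\varepsilon>0$.

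The deterministic path
$$\pi(r)=\Big(x-a+\int_0^rb(s+r',0,\zeta(r'),u_0)dr',\ y+D\int_0^r\zeta(r')dr'\Big)$$
is bounded by a constant $C_M$ and ends at $(x,y+\bar\zeta)$. For any control, let $\Delta(r)=P(s+r)-\pi(r)$, so that $\Delta(0)=0$. The drift of $\Delta$ is bounded by $C(1+|P|)+\omega(\zeta)$, and $|\sigma|^2+\|\eta\|^2_\lambda\le C|P|^2+2\omega(\zeta)$. Hence
$$\mathbb E|\Delta(r)|^2\le C_M(\kappa+\Omega+\Omega^2)+C\int_0^r\mathbb E|\Delta(r')|^2dr'.$$
By Gronwall's inequality, $\sup_{r\le\kappa}\mathbb E|\Delta(r)|^2\to0$ uniformly. Finally, the expected running reward differs from $c$ by at most $C_M\kappa+\Omega$. $\square$

Suppose now that (1.5) fails. Let $t^*$ be the smallest time such that $V^z=V^0$ on $[t^*,T]$ for all $z$. It exists by continuity, and $t^*>0$ by Theorem 3.1. Apply Lemma 2.3 to $\mathcal N=(\ker\mathsf y)^\perp$, put $\bar h=\min(h_{\mathcal N},t^*)$, and define
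$$F(t,p,\zeta)=S^\zeta_{t,t^*}[V^0(t^*,\cdot)](p),\qquad t^*-\bar h\le t\le t^*.$$
By (2.2), $F$ is Lipschitz in $p$ and in $\zeta\in L^2(0,t^*-t)$, with a constant $K>0$ independent of $t$. By (3.1) and (2.5),

$$
\tilde V(t,x,\mathcal E\zeta)=F(t,(x,0),\zeta).\tag{4.1}
$$

Let $z\star_\kappa\zeta$ be the input equal to $z$ on $(0,\kappa)$ and to $\zeta(\cdot-\kappa)$ afterwards. For $t+\kappa\le t^*$, (2.4) reads

$$
F(t,p,z\star_\kappa\zeta)=S^z_{t,t+\kappa}[F(t+\kappa,\cdot,\zeta)](p).\tag{4.2}
$$

**Lemma 4.3** *For all $h\in(0,\bar h]$ and $\varepsilon>0$ there is $M$ with the following property. For every $\kappa>0$ there exist $t\in[t^*-h,t^*]$, $x\in\mathbb R^n$ and $\zeta\in\mathcal Z(M,\kappa)$ such that*
$$|\bar\zeta|\le\varepsilon\qquad\text{and}\qquad F(t,(x,0),\zeta)\ne F(t,(x,0),0).$$

*Proof.* Otherwise there are $h$, $\varepsilon$ and, for every $M$, a number $\kappa_M>0$ such that

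$$
F(t,(x,0),\zeta)=F(t,(x,0),0)\quad\text{for }t\in[t^*-h,t^*],\ x\in\mathbb R^n,\ \zeta\in\mathcal Z(M,\kappa_M),\ |\bar\zeta|\le\varepsilon.\tag{4.3}
$$

We show that all the $V^z$ then coincide on $(t^*-h,t^*]$, which contradicts the definition of $t^*$.

Say that $\zeta$ is *fitted to* $y$ if $|y+\bar\zeta|<\varepsilon$ and $\zeta\in\mathcal Z(M,\kappa_{2M}/2)$ for some $M>|D^+y|$. For a given $\zeta$ this is an open condition on $y$. Every $y$ has a fitted input, namely $-\kappa^{-1}D^+y\,1_{(0,\kappa)}$ with $\kappa$ small.

*Step 1: for $t\in(t^*-h,t^*]$, the number $F(t,(x,y),\zeta)$ is the same for all $\zeta$ fitted to $y$.*

Let $z_\kappa=D^+y/\kappa$. Let $a_\kappa,c_\kappa$ be given by Lemma 4.2 for the input $z_\kappa1_{(0,\kappa)}$ and $s=t-\kappa$. If $\zeta$ is fitted to $y$ and $\kappa$ is small, then $z_\kappa\star_\kappa\zeta$ belongs to $\mathcal Z(2M,\kappa_{2M})$ and $D\int z_\kappa\star_\kappa\zeta=y+\bar\zeta$. By (4.3), (4.2) and Lemma 4.2,
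$$
F(t-\kappa,(x-a_\kappa,0),0)=F(t-\kappa,(x-a_\kappa,0),z_\kappa\star_\kappa\zeta)=F(t,(x,y),\zeta)+c_\kappa+o(1).
$$
Neither the left side nor $c_\kappa$ depends on $\zeta$, which proves the claim.

Denote the common value by $\Phi(t,x,y)$. The function $\Phi(t,\cdot)$ coincides locally with some $F(t,\cdot,\zeta)$, so it is $K$-Lipschitz. Moreover $\Phi(t,0)=F(t,0,0)$ is bounded, and $\Phi(t^*,\cdot)=V^0(t^*,\cdot)$.

*Step 2: for fixed $z$ and $R\ge1$, and all small $\kappa$,*

$$
\big|\Phi(t,p)-S^z_{t,t+\kappa}[\Phi(t+\kappa,\cdot)](p)\big|\le C_R\kappa^2\qquad(|p|\le R,\ t^*-h<t\le t^*-\kappa).\tag{4.4}
$$

Take $M>\|D^+\|(R+\varepsilon)+|z|$, and $\kappa\le\min(1,\kappa_{2M}/4)$ with $\kappa|Dz|<\varepsilon$. For $p=(x,y)$ let $\zeta=-\kappa^{-1}D^+y\,1_{(0,\kappa)}$. Then $z\star_\kappa\zeta$ is fitted to $y$, so (4.2) gives
$$\Phi(t,p)=S^z_{t,t+\kappa}[F(t+\kappa,\cdot,\zeta)](p).$$
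Also, $\zeta$ is fitted to every $y'$ with $|y'-y|<\varepsilon$. The $K$-Lipschitz functions $F(t+\kappa,\cdot,\zeta)$ and $\Phi(t+\kappa,\cdot)$ therefore agree on this strip. At any $(x',y')$ they differ by at most $2K|y'-y|^2/\varepsilon$. Since $Y$ has no martingale part, $\mathbb E|Y(t+\kappa)-y|^2\le C_R\kappa^2$ for every control. This proves (4.4).

*Step 3: $\Phi=V^z$.*

Fix $s\in(t^*-h,t^*)$ and a large integer $J$. Put $\kappa=(t^*-s)/J$, $t_j=s+j\kappa$ and $\Delta_j=|\Phi(t_j,\cdot)-V^z(t_j,\cdot)|$. Then $\Delta_J=0$, and $\Delta_j(p)\le C_1(1+|p|)$ with $C_1$ independent of $j$, $J$ and $R$. By (4.4) and (2.4),
$$\Delta_j(p)\le C_R\kappa^2+\sup_u\mathbb E\,\Delta_{j+1}(P(t_{j+1}))\qquad\text{if }P(t_j)=p,\ |p|\le R.$$
Backward induction gives
$$
\Delta_j(p)\le(J-j)C_R\kappa^2+\frac{2C_1}Re^{C_z(t^*-t_j)}(1+|p|^2)\qquad\text{for all }p.
$$
Indeed, for $|p|\le R$ this follows from the preceding inequality and (2.3), and for $|p|>R$ from the linear bound. Letting $J\to\infty$ and then $R\to\infty$, we obtain $V^z(s,\cdot)=\Phi(s,\cdot)$. As $\Phi$ does not depend on $z$, this is the announced contradiction. $\square$

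**Lemma 4.4** *For every $N\ge0$ there is a continuous map $\alpha\mapsto\zeta_\alpha$ from the sphere $\mathbb S^N$ into $L^2(0,\bar h;\mathbb R^{md})$ such that, for each $\alpha$, some $(t,x)$ satisfies $F(t,(x,0),\zeta_\alpha)\ne F(t,(x,0),\zeta_{-\alpha})$.*

*Proof.* We argue by induction, starting from the empty sphere $\mathbb S^{-1}$. Let $\alpha\mapsto\xi_\alpha$ be such a map on $\mathbb S^{N-1}$. By compactness there are $\gamma>0$ and finitely many $(t_i,x_i)$, with $t_i<t^*$, such that

$$
\max_i|F(t_i,(x_i,0),\xi_\alpha)-F(t_i,(x_i,0),\xi_{-\alpha})|>3\gamma\qquad\text{for all }\alpha.\tag{4.5}
$$

By compactness again, $\sup_\alpha\|\xi_\alpha1_{(0,h)}\|_{L^2}\to0$ as $h\to0$. So we may suppose that all the $\xi_\alpha$ vanish on $(0,h)$ for some $h<\min_i(t^*-t_i)$, with (4.5) unchanged. For $N=0$ we simply take $h=\bar h$ and $\gamma=1$.

Let $M$ be given by Lemma 4.3 for this $h$ and $\varepsilon=\gamma/(2K)$. Let $\kappa\le h$ and $\zeta'\in\mathcal Z(M,\kappa)$ with $|\bar\zeta'|\le\varepsilon$. With $\psi_{i,\alpha}=F(t_i+\kappa,\cdot,\xi_\alpha(\kappa+\cdot))$, we have
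$$F(t_i,\cdot,\zeta'+\xi_\alpha)=S^{\zeta'}_{t_i,t_i+\kappa}\psi_{i,\alpha},\qquad F(t_i,\cdot,\xi_\alpha)=S^0_{t_i,t_i+\kappa}\psi_{i,\alpha}.$$
Apply Lemma 4.2 to the first expression and (2.3) to the second. We obtain $a_i,c_i$, depending on $\zeta'$ but not on $\alpha$, such that
$$
|F(t_i,(x_i-a_i,0),\zeta'+\xi_\alpha)-c_i-F(t_i,(x_i,0),\xi_\alpha)|\le K\varepsilon+o(1)
$$
as $\kappa\to0$, uniformly in $i$, $\alpha$ and $\zeta'$. Fix $\kappa$ so that the right side is at most $\gamma$. By (4.5), for each such $\zeta'$ and each $\alpha$ there is $i$ with

$$
F(t_i,(x_i-a_i,0),\zeta'+\xi_\alpha)\ne F(t_i,(x_i-a_i,0),\zeta'+\xi_{-\alpha}).\tag{4.6}
$$

Now take $t,x,\zeta$ from Lemma 4.3 for this $\kappa$. The function $\phi(\tau)=F(t,(x,0),\tau\zeta)$ is Lipschitz and nonconstant on $[0,1]$. It thus has a nonzero derivative at some $\tau_0\in(0,1)$. Choose $\tau_1>0$ such that $\phi(\tau_0+\tau_1\beta)\ne\phi(\tau_0-\tau_1\beta)$ for $0<|\beta|\le1$. For $(\alpha,\beta)\in\mathbb S^N\subset\mathbb R^N\times\mathbb R$, define
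$$
\zeta_{(\alpha,\beta)}=|\alpha|\,\xi_{\alpha/|\alpha|}+(\tau_0+\tau_1\beta)\zeta,
$$
the first term being $0$ if $\alpha=0$. This map is continuous.

If $\beta\ne0$, the point $(t,x)$ separates $(\alpha,\beta)$ from its antipode. Indeed $t^*-t\le h$, so $F(t,(x,0),\zeta_{(\alpha,\beta)})=\phi(\tau_0+\tau_1\beta)$. If $\beta=0$, we use (4.6) with $\zeta'=\tau_0\zeta$. $\square$

*Proof of Theorem 4.1.* Put $w_\alpha=\mathcal E\zeta_\alpha$. By (4.1), Lemma 4.4 and compactness, there are $\gamma>0$ and finitely many $(s_i,x_i)$ with
$$\max_i|\tilde V(s_i,x_i,w_\alpha)-\tilde V(s_i,x_i,w_{-\alpha})|>2\gamma\qquad\text{on }\mathbb S^N.$$
Since $H_0$ is dense and $\tilde V$ is Lipschitz, this remains true after projecting the $w_\alpha$ orthogonally on a suitable finite-dimensional subspace of $H_0$. Let $\mathcal C$ be the set of the projected histories, still denoted $w_\alpha$.

The Borsuk-Ulam theorem states that a continuous map $\mathbb S^N\to\mathbb R^N$ takes the same value at two antipodal points. Hence $\Sigma(w_\alpha)=\Sigma(w_{-\alpha})$ for some $\alpha$, and the error is at least $\gamma$ at one of these two histories. $\square$

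In the classical situation the error can be evaluated. For $N\ge1$ let
$$
e_N(R)=\inf_{\Sigma,V}\ \sup\big\{|\tilde V(s,x,w)-V(s,x,\Sigma(w))|:\ s\in[0,T],\ |x|\le R,\ \|w\|_\infty\le R\big\},
$$
where $\Sigma:H\to\mathbb R^N$ is a continuous statistic and $V$ is arbitrary.

**Theorem 4.5 Exact order of the error.** *Assume (A.1)–(A.2), that $b=b_0(t,p,u)+\theta z$ with a constant matrix $\theta$, and that $\sigma,\eta,f$ do not depend on $z$. Put $\Theta z=(\theta z,Dz)$.*

*Then $e_N(R)\le C_R/N$. If moreover $g\in C^1$ and $\Theta^\top\nabla g\not\equiv0$, there are $c,R_0>0$ such that $e_N(R)\ge c/N$ for all $N\ge1$ and $R\ge R_0$.*

In the scalar case, $\Theta^\top\nabla g\equiv0$ is condition (3.9) of [4].

*Proof. Upper bound.* As $\tilde V$ is bounded on the set considered, we may suppose $N\ge m$. Let $\Sigma(w)$ list the means of $w$ on $\lfloor N/m\rfloor$ equal subintervals, and let $w'$ be the corresponding step function. Then
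$$\varepsilon:=\sup_r\Big|\int_{-\delta}^r(w-w')\Big|\le C_R/N.$$
Integration by parts gives $|\mathsf y(w)-\mathsf y(w')|\le C\varepsilon$. For a common control, the delayed values enter $P-P'$ only through $\Theta\int_s^t(Z-Z')dr$, which is bounded by $C\varepsilon+C\int_s^t|P-P'|dr$. Gronwall's inequality gives $\mathbb E\sup|P-P'|^2\le C\varepsilon^2$. Hence $|\tilde V(s,x,w)-\tilde V(s,x,w')|\le C\varepsilon$, and $w'$ is a function of $\Sigma(w)$.

*Lower bound.* Choose $p_0=(x_0,y_0)$ and a unit vector $e$ with $\gamma=\nabla g(p_0)\cdot\Theta e>0$. Let $\mathcal N=(\ker\mathsf y)^\perp$, which consists of bounded functions, and take $w_0\in\mathcal N$ with $\mathsf y(w_0)=y_0$.

For $h\le\min(h_{\mathcal N},T)$, cut $(0,h)$ into $N+1$ intervals of length $2\ell$. For $\alpha\in\partial[-1,1]^{N+1}$, let $\zeta_\alpha$ equal $\alpha_je$ on the first half of the $j$-th interval, $-\alpha_je$ on its second half, and $0$ after $h$. The histories $w_\alpha=w_0+\mathcal E(\zeta_\alpha-\Gamma w_0)$ satisfy $\mathsf y(w_\alpha)=y_0$. They are bounded by a constant $R_0\ge|x_0|$ independent of $N$.

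Given $\alpha$, we may suppose that some $\alpha_j=1$, after exchanging $\alpha$ and $-\alpha$. Let $T-s$ be the midpoint of the $j$-th interval. For a given control, let $P^\pm$ and $P^0$ solve (2.1) from $(s,p_0)$ with inputs $\zeta_{\pm\alpha}$ and $0$. Since $|\int_0^r\zeta_\alpha|\le\ell$, Gronwall's inequality gives
$$P^\pm(s+r)=P^0(s+r)\pm\Theta\int_0^r\zeta_\alpha+\Delta^\pm(r),\qquad\mathbb E|\Delta^\pm(r)|^2\le C\ell^2h.$$
The expected running rewards differ by $O(\ell h)$. Moreover $\int_0^{T-s}\zeta_\alpha=\ell e$ and $\mathbb E|P^0(T)-p_0|^2\le Ch$. As $\nabla g$ is bounded and continuous,
$$\mathbb E[g(P^+(T))-g(P^-(T))]=2\ell(\gamma+o(1))\qquad(h\to0),$$
uniformly in $N$, $\alpha$ and the control.

Fix $h$ small. By (2.5), $\tilde V(s,x_0,w_\alpha)-\tilde V(s,x_0,w_{-\alpha})\ge\gamma\ell$. The Borsuk-Ulam theorem then gives $e_N(R)\ge\gamma\ell/2=\gamma h/(4N+4)$. $\square$

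## 5 Applications

### Example 1: Consumption and portfolio with memory

We take the wealth equation of [4, Section 5], with constant parameters and with the amount $\pi(t)$ invested in the risky asset as control:
$$
dX=[(\mu-r)\pi+rX+\alpha Y+\beta Z-c]dt+\sigma\pi\,dB+\pi\int\eta(k)\tilde N(dt,dk).
$$
Here $Y(t)=\int_{-\delta}^0e^{\rho\tau}\pi(t+\tau)d\tau$, $Z(t)=\pi(t-\delta)$ and $\eta\in L^2(\lambda)$. The pair $(\pi,c)$ takes values in a compact set. The agent maximizes
$$\mathbb E\Big[\int_s^Tf(t,c(t))dt+G(X(T)+\Lambda Y(T))\Big],$$
where $f$ is continuous and $G$ is Lipschitz and nonconstant.

**Proposition 5.1** *This problem has a continuous sufficient statistic if and only if*

$$
\Lambda=\beta e^{\rho\delta}\qquad\text{and}\qquad\alpha=(r+\rho)\beta e^{\rho\delta},\tag{5.1}
$$

*and (1.5) then holds. If $\Lambda\ne\beta e^{\rho\delta}$ and $G\in C^1$, then $e_N(R)$ is of exact order $1/N$ for large $R$.*

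*Proof.* Condition (A.4) holds. By Theorems 3.1 and 4.1, we only have to decide when $V^z=V^0$ for all $z$. The frozen system is linear, so variation of constants gives
$$V^z(T-h,x,y)=V^0(T-h,\,x+ze^{-rh}k(h),\,y),$$
where
$$
k(h)=\int_0^hQe^{t\mathcal M}\Theta\,dt,\qquad Q=(1,\Lambda),\quad\mathcal M=\begin{pmatrix}r&\alpha\\0&-\rho\end{pmatrix},\quad\Theta=\begin{pmatrix}\beta\\-e^{-\rho\delta}\end{pmatrix}.
$$
If $k\equiv0$, the $V^z$ coincide. Otherwise the analytic function $k$ is nonzero for small $h>0$. Equality of the $V^z$ would then make $V^0(T-h,\cdot,y)$ constant, and letting $h\to0$ would make $G$ constant.

By the Cayley-Hamilton theorem, $k\equiv0$ if and only if $Q\Theta=Q\mathcal M\Theta=0$, which is (5.1). The last assertion is Theorem 4.5. $\square$

Relations (5.1) are those imposed in [4, Example 2] in order to solve the HJB equation. In the present setting they cannot be relaxed by adding finitely many continuous functionals of the past to the state.

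### Example 2: Delay in the volatility and in the jumps

Let $l=0$, $f=0$ and $Z(t)=X(t-\delta)$, let $\lambda$ be the uniform probability on $\{-1,1\}$, and consider
$$dX=\sqrt{4+2\cos Z}\,dB+Z\int k\,\tilde N(dt,dk).$$
For $g(x)=\cos x$, Itô's formula gives $V^z(s,x)=e^{-3(T-s)}\cos x$. By Theorem 3.1 the value function does not depend on the past, although both noise coefficients do.

For $g(x)=\cos2x$ we find $V^z(s,x)=e^{-(9+4\cos z-\cos2z)(T-s)}\cos2x$. By Theorem 4.1, no continuous statistic is sufficient.

### Example 3: Statistics depending on the present

Theorem 4.1 becomes false if $\Sigma$ may depend on $s$ or on $x$. In both cases below, $n=m=d=1$, $l=0$ and $\varphi=0$, and (1.5) fails.

For $dX=Z\,dt$, $f=0$ and $g(x)=x$, we have
$$\tilde V(s,x,w)=x+\int_0^{\delta\wedge(T-s)}w(r-\delta)dr.$$
One functional depending on $s$ is enough.

For $dX=dt$ and $g=0$, take $f=f_1(t-x)f_2(x)\tanh z$, with $f_1(t)=1\wedge(T-1-t)^+$ and $f_2(x)=(x(1-x))^+$. Since $f_1(s-x)f_2(x+r)\neq0$ implies $s+r<T$, we have
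$$\tilde V(s,x,w)=f_1(s-x)\int_0^\delta f_2(x+r)\tanh w(r-\delta)\,dr.$$
One functional depending on $x$ is enough.

We do not know whether (A.4) can be removed from Theorem 4.1 when $l\ge1$. By Theorem 3.1, it is not needed for linear statistics.
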